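# A short proof of the equivalence of two quadratic forms for bang–bang control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Second order optimality conditions for a bang–bang control with finitely many switchings can be written either with Osmolovskii's quadratic form or with the Hessian of the Lagrangian of the finite-dimensional problem obtained by moving the switching times. Osmolovskii and Maurer proved that the two forms agree on corresponding elements of the critical cones. We give a short, self-contained proof under their assumptions: $C^2$ data, free initial and final time, and mixed endpoint equalities and inequalities, with no normality or uniqueness of multipliers. Apart from the endpoint Hessian, the terms of the quadratic form are the increments and the jumps of one scalar function, the product of the adjoint variable and the second variation of the state. The same computation at first order gives the correspondences between multipliers and between critical cones.

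**Keywords:** bang–bang control, second order conditions, induced optimization problem, critical cone, second variation.

## 1. Introduction

We consider control problems that are linear in the control, on a nonfixed time interval and with general endpoint constraints. Two second order tests are available for a bang–bang extremal of such a problem. Osmolovskii's test uses a quadratic form $\Omega$ on a cone of discontinuous state variations; see Milyutin and Osmolovskii (1998). The test of Agrachev, Stefani and Zezza (2002) uses the *induced problem*, in which the sequence of control values is frozen and only the switching times and the initial data vary.

The main result of Osmolovskii and Maurer (2005), their Theorem 4.4, identifies $\Omega$ with the Hessian of the Lagrangian of the induced problem. Its proof is the subject of a second part of 41 pages, Osmolovskii and Maurer (2007); see also Osmolovskii and Maurer (2012), Chapter 7. We know of no other proof of the theorem in this generality. That proof computes the first and second partial derivatives of the trajectory with respect to the switching times, the end times and the initial point. It then expresses the entries of the Hessian through first order variations and regroups their sum into $\Omega$. Related computations for bang–singular controls appear in Vossen (2010). Agrachev and Motta (2026) treat the second variation of piecewise regular extremals in symplectic terms.

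The purpose of this paper is to prove the theorem without computing any entry of the Hessian. We differentiate along a single line in the parameter space and follow the scalar function $\psi w$, where $\psi$ is the adjoint variable and $w$ is the second variation of the state. Its derivative is the integrand of $\Omega$, and its jump at a switching is the switching term of $\Omega$. We also attach a constant arc at each end of the trajectory. The initial and final times then become two more switchings, so one jump formula accounts for the boundary terms as well. The proof needs no transition matrix and no comparison of different switchings.

The tools are not new. Removing a second variation by means of the adjoint equation is classical (Bliss, 1946) and is used in switching time optimization (Johnson and Murphey, 2011). Continuing each arc beyond its switching time is the basis of the first order sensitivity analysis of Saccon, van de Wouw and Nijmeijer (2014). Massa, Bruno, Luria and Pagani (2010, 2015) study extremals with corners by deforming the arcs separately, subject to matching conditions. The gradient formula (24) below is of a well-known type; see, e.g., Aghaee and Hager (2021). Our contribution is to combine these tools so that $\Omega$ appears directly, term by term.

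Section 2 defines the control problem and the form $\Omega$. Section 3 introduces the induced problem and states the results. Section 4 contains the proofs. The only external fact they use is the smooth dependence of solutions of ordinary differential equations on initial data.

## 2. Bang–bang control problems and their quadratic form

### 2.1. The main problem

Write $p=(t_0,x(t_0),t_1,x(t_1))$ for the endpoints of a trajectory with state $x(t)\in\mathbb R^n$. The *main problem* is

$$\text{minimize } J(p) \tag{1}$$

subject to

$$\dot x=f(t,x,u)=a(t,x)+B(t,x)u,\quad u\in U,\quad (t,x)\in\mathcal Q,\quad t_0\le t\le t_1, \tag{2}$$

$$F(p)\le 0,\qquad K(p)=0,\qquad p\in\mathcal P. \tag{3}$$

The sets $\mathcal P,\mathcal Q$ are open and $U$ is a convex polyhedron. The function $J$ and the vector functions $F,K$ are $C^2$ on $\mathcal P$, and $a,B$ are $C^2$ on $\mathcal Q$.

Throughout, we fix an admissible trajectory $\hat{\mathcal T}=(\hat x,\hat u)$ on $\hat\Delta=[\hat t_0,\hat t_1]$, with endpoints $\hat p$, such that

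$$\hat u(t)=u^i\ \text{ on }(\hat\tau_{i-1},\hat\tau_i),\quad i=1,\dots,s+1,\qquad \hat t_0=\hat\tau_0<\hat\tau_1<\dots<\hat\tau_{s+1}=\hat t_1,$$

where the $u^i$ are vertices of $U$. For a piecewise continuous function $v$, let $v^{k-}$ and $v^{k+}$ be its left and right limits at $\hat\tau_k$, and put

$$[v]^k=v^{k+}-v^{k-},\qquad v^k_{\rm av}=\tfrac12(v^{k-}+v^{k+}).$$

The values $v(\hat t_0)$ and $v(\hat t_1)$ always mean limits from inside $\hat\Delta$.

### 2.2. Lagrange multipliers

For $\mu=(\alpha_0,\alpha,\beta)$ and a row vector $\psi$, put

$$l(\mu,p)=\alpha_0J(p)+\alpha F(p)+\beta K(p),\qquad H(t,x,\psi,u)=\psi f(t,x,u).$$

Subscripts denote partial derivatives. Omitted arguments are taken along $\hat{\mathcal T}$.

Let $\Lambda$ be the set of tuples $\lambda=(\mu,\psi,\psi_0)$, with $\psi,\psi_0$ absolutely continuous on $\hat\Delta$, that satisfy

$$\alpha_0\ge0,\quad \alpha\ge0,\quad \alpha F(\hat p)=0,\quad \alpha_0+\sum\alpha_i+\sum|\beta_j|=1, \tag{4}$$

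$$\dot\psi=-H_x,\qquad \psi(\hat t_1)=l_{x_1}, \tag{5}$$

$$\psi_0=-H,\qquad \dot\psi_0=-H_t, \tag{6}$$

$$\psi(\hat t_0)=-l_{x_0},\qquad \psi_0(\hat t_0)=-l_{t_0},\qquad \psi_0(\hat t_1)=l_{t_1}. \tag{7}$$

The equations in $t$ are required away from the switching times. Let $M_0\subset\Lambda$ consist of those $\lambda$ for which, in addition, $\hat u(t)$ minimizes $H(t,\hat x(t),\psi(t),\cdot)$ over $U$ at all such $t$.

For $\lambda\in\Lambda$ and $1\le k\le s$, consider

$$(\Delta_kH)(t)=\psi(t)\big(f(t,\hat x(t),u^{k+1})-f(t,\hat x(t),u^k)\big).$$

By (5), its one-sided derivatives at $\hat\tau_k$ are $[H_t]^k+[H_x]^k\dot{\hat x}^{k\pm}-H_x^{k\pm}[\dot{\hat x}]^k$. Expanding the brackets gives the same value for both signs, so we may define

$$D^k(H):=-\frac{d}{dt}(\Delta_kH)(\hat\tau_k)=H_x^{k-}\dot{\hat x}^{k+}-H_x^{k+}\dot{\hat x}^{k-}-[H_t]^k. \tag{8}$$

### 2.3. Critical cone and quadratic form

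Let $\mathcal Z$ be the linear space of tuples $\bar z=(\bar t_0,\bar t_1,\bar\xi,\bar x)$, where $\bar t_0,\bar t_1\in\mathbb R$, $\bar\xi\in\mathbb R^s$, and $\bar x$ is a piecewise $C^1$ function on $\hat\Delta$ satisfying

$$\dot{\bar x}=f_x\bar x\ \text{ between the switchings},\qquad [\bar x]^k=[\dot{\hat x}]^k\bar\xi_k,\quad k=1,\dots,s. \tag{9}$$

For $\bar z\in\mathcal Z$ put

$$\tilde x_j=\bar x(\hat t_j)+\dot{\hat x}(\hat t_j)\bar t_j\quad(j=0,1),\qquad \tilde p=(\bar t_0,\tilde x_0,\bar t_1,\tilde x_1). \tag{10}$$

With $I=\{i\mid F_i(\hat p)=0\}$, the *critical cone* $\mathcal K\subset\mathcal Z$ is given by

$$J'(\hat p)\tilde p\le0,\qquad F_i'(\hat p)\tilde p\le0\quad(i\in I),\qquad K'(\hat p)\tilde p=0. \tag{11}$$

Osmolovskii's quadratic form is

$$\Omega(\lambda,\bar z)=\langle l_{pp}\tilde p,\tilde p\rangle+\omega_0-\omega_1+\sum_{k=1}^s\Big(D^k(H)\bar\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\bar\xi_k\Big)+\int_{\hat\Delta}\langle H_{xx}\bar x,\bar x\rangle\,dt, \tag{12}$$

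where

$$\omega_j=2\dot\psi(\hat t_j)\tilde x_j\bar t_j+\big(\dot\psi_0(\hat t_j)-\dot\psi(\hat t_j)\dot{\hat x}(\hat t_j)\big)\bar t_j^2,\qquad j=0,1. \tag{13}$$

This is the form (22)–(23) of Osmolovskii and Maurer (2005).

## 3. Main results

### 3.1. The induced problem

Let $\zeta=(t_0,t_1,x_0,\tau)\in\mathbb R^{2+n+s}$ be close to $\hat\zeta=(\hat t_0,\hat t_1,\hat x(\hat t_0),\hat\tau)$, where $\hat\tau=(\hat\tau_1,\dots,\hat\tau_s)$. Put $\tau_0=t_0$ and $\tau_{s+1}=t_1$. Solve the state equation from $x(t_0)=x_0$ with the control $u^i$ on $(\tau_{i-1},\tau_i)$, and call the terminal state $x_1(\zeta)$. With $p(\zeta)=(t_0,x_0,t_1,x_1(\zeta))$, the *induced problem* is

$$J(p(\zeta))\to\min,\qquad F(p(\zeta))\le0,\qquad K(p(\zeta))=0. \tag{14}$$

The map $p(\cdot)$ is $C^2$ near $\hat\zeta$; see Section 4.1. The Lagrangian of (14) is $L(\mu,\zeta)=l(\mu,p(\zeta))$. Its set of multipliers $\Lambda_0$ consists of all $\mu$ satisfying (4) and $L_\zeta(\mu,\hat\zeta)=0$. Its critical cone $\mathcal K_0$ consists of all $\bar\zeta=(\bar t_0,\bar t_1,\bar x_0,\bar\tau)$ for which (11) holds with $p'(\hat\zeta)\bar\zeta$ in place of $\tilde p$.

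### 3.2. Relations between the two problems

**Lagrange multipliers.** Put $\pi_0(\mu,\psi,\psi_0)=\mu$ and $\Lambda_0^{MP}=\pi_0(M_0)$.

**Proposition 3.1** *The map $\pi_0$ is a bijection of $\Lambda$ onto $\Lambda_0$. Its inverse is obtained by solving (5) for $\psi$ and setting $\psi_0=-H$.*

**Critical cones.** Define $\pi_1:\mathcal Z\to\mathbb R^{2+n+s}$ by $\pi_1\bar z=(\bar t_0,\bar t_1,\bar x_0,\bar\tau)$, where

$$\bar x_0=\tilde x_0,\qquad \bar\tau=-\bar\xi. \tag{15}$$

Let $V$ be the matrix solution of $\dot V=f_xV$ that equals the identity at $\hat t_0$. Let $y^k$ vanish before $\hat\tau_k$ and solve $\dot y^k=f_xy^k$, $y^k(\hat\tau_k)=-[\dot{\hat x}]^k$, from then on. These functions serve only to display the inverse of $\pi_1$.

**Proposition 3.2** *The map $\pi_1$ is a linear isomorphism, and $\pi_1(\mathcal K)=\mathcal K_0$. Its inverse is given by*

$$\bar\xi=-\bar\tau,\qquad \bar x(t)=V(t)\big(\bar x_0-\dot{\hat x}(\hat t_0)\bar t_0\big)+\sum_{k=1}^sy^k(t)\bar\tau_k. \tag{16}$$

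**Remark 3.1** Formula (16) is formula (49) of Osmolovskii and Maurer (2005). Their formula (46) prints $\bar x_0=\bar x(t_0)$ instead of $\bar x_0=\tilde x_0$. The two agree when the initial time is fixed, but in general (46) is incompatible with (49) and must be read as (15).

Indeed, take $\dot x=u\in[-1,1]$, $J=x(t_0)^2$, no endpoint constraints, $\hat x(\hat t_0)=0$ and $u^1=1$. Then $\alpha_0=1$, $\psi=\psi_0=0$, and every direction is critical. The two quadratic forms are $2\bar x_0^2$ and $2(\bar x(\hat t_0)+\bar t_0)^2$. They agree under (15), but not under $\bar x_0=\bar x(\hat t_0)$.

**Quadratic forms.** The following statement contains Theorem 4.4 of Osmolovskii and Maurer (2005), which is the case $\lambda\in M_0$, $\bar z\in\mathcal K$.

**Theorem 3.1** *Under the assumptions of Section 2.1, let $\lambda\in\Lambda$ and $\bar z\in\mathcal Z$, and put $\mu=\pi_0\lambda$, $\bar\zeta=\pi_1\bar z$. Then*

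$$\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle=\Omega(\lambda,\bar z). \tag{17}$$

*If $M_0\neq\emptyset$, then also*

$$\max_{\mu\in\Lambda_0^{MP}}\langle L_{\zeta\zeta}(\mu,\hat\zeta)\bar\zeta,\bar\zeta\rangle=\max_{\lambda\in M_0}\Omega(\lambda,\bar z). \tag{18}$$

Since (17) holds in all directions, polarization and (16) express every entry of $L_{\zeta\zeta}$ through the first order variations $V$ and $y^k$.

### 3.3. Optimality conditions

The control $\hat u$ is called *regular* if there is $\lambda\in M_0$ such that, for every $t\in\hat\Delta$, the minimizers of $H(t,\hat x(t),\psi(t),\cdot)$ over $U$ form exactly the segment joining $\hat u(t-0)$ and $\hat u(t+0)$. Consider two conditions.

- *Condition $\mathcal A$:* $M_0\ne\emptyset$, and $\max_{M_0}\Omega(\cdot,\bar z)\ge0$ for all $\bar z\in\mathcal K$.
- *Condition $\mathcal B$:* $\hat u$ is regular, some $\lambda\in M_0$ has $D^k(H)>0$ for $k=1,\dots,s$, and $\max_{M_0}\Omega(\cdot,\bar z)>0$ for all $\bar z\in\mathcal K\setminus\{0\}$.

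Conditions $\mathcal A_0$ and $\mathcal B_0$ are obtained by replacing the maximum with the left side of (18), and $\bar z,\mathcal K$ with $\bar\zeta,\mathcal K_0$. Proposition 3.2 and (18) give at once:

**Corollary 3.1** *Condition $\mathcal A$ is equivalent to $\mathcal A_0$, and Condition $\mathcal B$ is equivalent to $\mathcal B_0$.*

Osmolovskii proved that $\mathcal A$ is necessary for a Pontryagin minimum and that $\mathcal B$ is sufficient for a strict strong minimum; see Milyutin and Osmolovskii (1998), Part 2, Theorems 12.7 and 12.9, and Osmolovskii (2004). The minima are understood as in Definitions 2.1 and 2.3 of Osmolovskii and Maurer (2005). Theorems 4.5 and 4.6 of that paper, which make the same assertions for $\mathcal A_0$ and $\mathcal B_0$, therefore follow exactly as they do there. Osmolovskii's two theorems are neither reproved nor used below.

## 4. Proofs

### 4.1. Variations along a line

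Put $f^i(t,x)=f(t,x,u^i)$ for $1\le i\le s+1$, and put $f^0=f^{s+2}=0$. The two zero fields act before the initial time and after the final time. Accordingly, we continue $\hat x$ and $\psi$ as constants outside $\hat\Delta$, where $f$, $H$ and all their derivatives are taken to be zero. There are now $s+3$ arcs, and $\hat\tau_k$ separates arc $k$ from arc $k+1$ for $k=0,\dots,s+1$.

For $\zeta$ near $\hat\zeta$, let $x^0(t,\zeta)\equiv x_0$. Successively, let $x^{k+1}(\cdot,\zeta)$ be the maximal solution of $\dot x=f^{k+1}(t,x)$ with

$$x^{k+1}(\tau_k,\zeta)=x^k(\tau_k,\zeta),\qquad k=0,\dots,s+1. \tag{19}$$

Then $x^{s+2}(t,\zeta)\equiv x_1(\zeta)$.

For a differential equation whose right side is $C^2$ on an open set, the maximal solution, as a function of time, initial time and initial point, has an open domain and is $C^2$ there (Hartman, 1964, Chapter V). By induction, each $x^i$ with $1\le i\le s+1$ is $C^2$ on a neighbourhood of $[\hat\tau_{i-1},\hat\tau_i]\times\{\hat\zeta\}$. In particular, $x_1(\cdot)$ and $p(\cdot)$ are $C^2$ near $\hat\zeta$.

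Fix any $\bar\zeta=(\bar t_0,\bar t_1,\bar x_0,\bar\tau)$ and take $\zeta=\hat\zeta+\varepsilon\bar\zeta$. Put $\bar\xi=-\bar\tau$, $\bar\xi_0=-\bar t_0$ and $\bar\xi_{s+1}=-\bar t_1$, so that $\tau_k=\hat\tau_k-\varepsilon\bar\xi_k$ for all $k=0,\dots,s+1$. On arc $i$ define

$$\bar x(t)=\frac{\partial}{\partial\varepsilon}x^i(t,\hat\zeta+\varepsilon\bar\zeta)\Big|_{\varepsilon=0},\qquad w(t)=\frac{\partial^2}{\partial\varepsilon^2}x^i(t,\hat\zeta+\varepsilon\bar\zeta)\Big|_{\varepsilon=0}.$$

On the first arc, $\bar x=\bar x_0$ and $w=0$. On the last arc, $\bar x$ and $w$ are the first and second derivatives of $x_1(\hat\zeta+\varepsilon\bar\zeta)$ at $\varepsilon=0$.

Differentiating the integral form of $\dot x^i=f^i(t,x^i)$ under the integral sign gives, on each arc,

$$\dot{\bar x}=f_x\bar x,\qquad \dot w=f_xw+f_{xx}(\bar x,\bar x). \tag{20}$$

Now differentiate (19) at $\varepsilon=0$. The first and second derivatives of its two sides are the one-sided values at $\hat\tau_k$ of

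$$\bar x-\dot{\hat x}\,\bar\xi_k\qquad\text{and}\qquad w-2\dot{\bar x}\,\bar\xi_k+\ddot{\hat x}\,\bar\xi_k^2,$$

respectively. Since $\dot{\bar x}=f_x\bar x$ and $\ddot{\hat x}=f_t+f_x\dot{\hat x}$, we obtain, for $k=0,\dots,s+1$,

$$[\bar x]^k=[\dot{\hat x}]^k\bar\xi_k, \tag{21}$$

$$[w]^k=2[f_x\bar x]^k\bar\xi_k-[f_t+f_x\dot{\hat x}]^k\bar\xi_k^2. \tag{22}$$

### 4.2. Critical cones and multipliers

*Proof of Proposition 3.2.* The linear system (9) has exactly one solution for each $\bar\xi$ and each initial value $\bar x(\hat t_0)$. Hence $\pi_1$ is an isomorphism, and (16) follows by superposition.

Let $\bar x$ be the variation constructed from $\bar\zeta$ in Section 4.1. By (20) and (21), the tuple $\bar z=(\bar t_0,\bar t_1,\bar\xi,\bar x|_{\hat\Delta})$ lies in $\mathcal Z$. For $k=0$ and $k=s+1$, relation (21) says that $\bar x=\tilde x_0$ on the first arc and $\bar x=\tilde x_1$ on the last. Thus

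$$\bar z=\pi_1^{-1}\bar\zeta,\qquad p'(\hat\zeta)\bar\zeta=\tilde p. \tag{23}$$

The conditions defining $\mathcal K$ and $\mathcal K_0$ are therefore the same. ∎

*Proof of Proposition 3.1.* Let $\mu$ satisfy (4), and define $\psi$ by (5). By (5) and (20), the function $\psi\bar x$ is constant on each arc. By (21), its jumps are $[H]^k\bar\xi_k$. Summing them gives

$$l_{x_1}\tilde x_1-\psi(\hat t_0)\bar x_0=\sum_{k=0}^{s+1}[H]^k\bar\xi_k.$$

Since $L_\zeta\bar\zeta=l_p\tilde p$ by (23), it follows that

$$L_\zeta\bar\zeta=\big(l_{t_0}-H(\hat t_0)\big)\bar t_0+\big(l_{t_1}+H(\hat t_1)\big)\bar t_1+\big(l_{x_0}+\psi(\hat t_0)\big)\bar x_0-\sum_{k=1}^s[H]^k\bar\tau_k. \tag{24}$$

On each arc, $dH/dt=H_t+H_xf+\dot\psi f=H_t$, so $\psi_0:=-H$ satisfies (6). By (24), $L_\zeta=0$ holds exactly when $\psi_0$ has no jumps inside $\hat\Delta$ and (7) holds, that is, when $(\mu,\psi,\psi_0)\in\Lambda$. Finally, (5) and (6) show that an element of $\Lambda$ is determined by its component $\mu$. ∎

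### 4.3. Quadratic forms

*Proof of Theorem 3.1.* Apply Section 4.1 to $\bar\zeta=\pi_1\bar z$. By (23), the resulting first variation on $\hat\Delta$ is the component $\bar x$ of $\bar z$. The components $t_0,x_0,t_1$ of $p(\hat\zeta+\varepsilon\bar\zeta)$ are affine in $\varepsilon$, and $l_{x_1}=\psi(\hat t_1)$. The chain rule therefore gives

$$\langle L_{\zeta\zeta}\bar\zeta,\bar\zeta\rangle=\langle l_{pp}\tilde p,\tilde p\rangle+(\psi w)^{(s+1)+}.$$

On the first arc $\psi w=0$, and on every arc, by (5) and (20),

$$\frac{d}{dt}(\psi w)=-\psi f_xw+\psi f_xw+\psi f_{xx}(\bar x,\bar x)=\langle H_{xx}\bar x,\bar x\rangle.$$

Consequently,

$$\langle L_{\zeta\zeta}\bar\zeta,\bar\zeta\rangle=\langle l_{pp}\tilde p,\tilde p\rangle+\int_{\hat\Delta}\langle H_{xx}\bar x,\bar x\rangle\,dt+\sum_{k=0}^{s+1}[\psi w]^k. \tag{25}$$

Since $\psi$ is continuous, multiplying (22) by $\psi(\hat\tau_k)$ gives

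$$[\psi w]^k=2[H_x\bar x]^k\bar\xi_k-[H_t+H_x\dot{\hat x}]^k\bar\xi_k^2. \tag{26}$$

It remains to recognize these jumps in (12).

Let $1\le k\le s$, and drop the index $k$. The product rule for jumps and (21) give

$$2[H_x\bar x]=2[H_x]\bar x_{\rm av}+(H_x^++H_x^-)[\dot{\hat x}]\,\bar\xi.$$

Moreover,

$$(H_x^++H_x^-)[\dot{\hat x}]-[H_x\dot{\hat x}]=H_x^-\dot{\hat x}^+-H_x^+\dot{\hat x}^-.$$

In view of (8), formula (26) becomes

$$[\psi w]^k=D^k(H)\bar\xi_k^2+2[H_x]^k\bar x^k_{\rm av}\bar\xi_k.$$

For $k=0$, the left limits on the right side of (26) vanish. Substituting $\bar\xi_0=-\bar t_0$, $H_x=-\dot\psi$, $H_t=-\dot\psi_0$ and $\bar x=\tilde x_0-\dot{\hat x}\bar t_0$, all at $\hat t_0$, we get

$$[\psi w]^0=2\dot\psi(\tilde x_0-\dot{\hat x}\bar t_0)\bar t_0+(\dot\psi_0+\dot\psi\dot{\hat x})\bar t_0^2=\omega_0.$$

For $k=s+1$ the right limits vanish instead, and the same substitution at $\hat t_1$ gives $[\psi w]^{s+1}=-\omega_1$. Thus the right side of (25) is (12), which proves (17).

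By (17), the two sides of (18) maximize over the same set of numbers. The maxima are attained because $\psi$ depends linearly on $\mu$, so that $\Lambda_0^{MP}$ is a closed subset of the compact set (4). ∎
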